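\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\at}[2]{#1\,\sharp\,#2}
\newcommand{\qgets}[1]{\xleftarrow{\,#1\,}}
\newcommand{\sep}{\;\talloblong\;}

\title{A Short Proof of Soundness and Strong Completeness
for Qualified SLD Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Qualified SLD Resolution}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Qualified Logic Programming, due to Rodr\'iguez-Artalejo and
Romero-D\'iaz, attaches values from a lattice $\D$ to Horn clauses and
to computed answers. Its main result is that the goal solving procedure
$SLD(\D)$ is sound and strongly complete. We give a short proof for all
qualification domains, programs, goals and selection strategies. As in
the original argument, most general unifiers are idempotent and the
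atoms of a goal carry distinct qualification variables. Both halves of
the result come from one equivalence: a resolution step, including its
pruning test, amounts to adding two equations to the constraints of the
goal. For completeness we solve the equations of all the steps once,
before the computation starts, and this single solution justifies the
steps in any order that a strategy may choose. The only external result
used is the unification theorem.

\medskip\noindent
\textbf{Keywords:} Qualified Logic Programming, SLD Resolution, Strong
Completeness.
\end{abstract}

\section{Introduction}\label{Introduction}

Logic programs with certainty factors were proposed by Shapiro
\cite{Sha83}. Van Emden \cite{VE86} developed a fixpoint theory for a
class of them, with a procedure that evaluates ground atoms whose search
tree is finite. Kifer and Subrahmanian \cite{KS92} later studied lattice
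annotations in a much wider framework.

Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{RR08,RR08b} extended van
Emden's language to a scheme $QLP(\D)$ over an arbitrary
\emph{qualification domain} $\D$. Their procedure $SLD(\D)$ solves open
goals and discards clauses that cannot reach a requested threshold. They
showed that it is \emph{sound} (computed answers are solutions) and
\emph{strongly complete} (under any selection strategy, each solution is
subsumed by a computed answer). Their proof \cite[Appendix~A]{RR08}
adapts St\"ark's direct proof for classical $SLD$ resolution
\cite{Sta90}. It constructs a new solution after each step, and then
relates the successive solutions to each other over growing sets of
variables. We know of no other proof. Later work on a richer language
\cite{CRR10} uses a translation into constraint logic programming and
obtains completeness for ground solutions.

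We give a proof in which the solution stays fixed throughout the
computation. Resolving an atom $\at{A}{W}$ with a clause
$H \qgets{d} B_1,\ldots,B_k$ has exactly the effect of imposing the
equations
\[
  A = H, \qquad W = d \circ \bigsqcap\{W_1,\ldots,W_k\}.
\]
These equations describe a correct inference, which gives soundness.
Conversely, the proof trees of a given solution list in advance all the
equations that will be needed, and evaluating the trees from the leaves
solves them. A selection strategy only decides the order in which they
are imposed, which gives strong completeness. We keep the two
conventions of the original argument: most general unifiers are
idempotent, and the atoms of a goal carry distinct qualification
variables.

The ingredients on the side of terms are classical. Proof trees go back
at least to Clark \cite{Cla79}, and consuming one node per resolution
step is the idea of \cite{Sta90}. Reading a derivation as an accumulation
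of equations is familiar from Wolfram, Maher and Lassez \cite{WML84} and
from constraint logic programming \cite{JL87}. Trees of renamed clauses
with their systems of equations are the \emph{skeletons} of Deransart
and Ma{\l}uszy\'nski \cite{DM93}. Our contribution is to fit the
thresholds and the pruning test of $SLD(\D)$ into this view, and to draw
the shorter proof from it.

Sections \ref{Domains} and \ref{Language} recall qualification domains
and programs. Section \ref{Solving} defines the procedure and states the
two theorems. Section \ref{Conclusions} compares the new argument with
the original one, and Appendix \ref{Proofs} proves the theorems in full.

\section{Qualification Domains}\label{Domains}

Following \cite{RR08}, a \emph{qualification domain}
$\D = \langle D,\sqsubseteq,\bot,\top,\circ\rangle$ consists of a
lattice with least element $\bot$, greatest element $\top$ and meet
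$\sqcap$, and a binary \emph{attenuation} operation $\circ$. This
operation is associative, commutative and monotonic, has unit $\top$,
and distributes over $\sqcap$. The definition also asks that
$d \circ \bot = \bot$, and that $d \circ e \sqsubset e$ for
$d,e \notin \{\bot,\top\}$, but we shall not use these two axioms. The
standard example is van Emden's domain
$\mathcal{U} = \langle [0,1],\le,0,1,\times\rangle$.

The empty meet is $\top$. Distributing $c$ over
$\top \sqcap e_1 \sqcap \cdots \sqcap e_k$ gives, for all $k \ge 0$,
\begin{equation}\label{eqDist}
  c \circ \bigsqcap\{e_1,\ldots,e_k\}
  \;=\; c \sqcap (c \circ e_1) \sqcap \cdots \sqcap (c \circ e_k).
\end{equation}
The first term on the right makes the identity true for $k = 0$. It will
turn out to be the pruning test of $SLD(\D)$.

\section{Syntax and Semantics of QLP($\D$)}\label{Language}

\subsection{Programs and Substitutions}

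Terms, atoms and substitutions are those of first-order logic.
Substitutions act on the right, so $\sigma\theta$ means $\sigma$
followed by $\theta$. A \emph{program} is a set of clauses
$H \qgets{d} B_1,\ldots,B_k$, where $k \ge 0$, $H$ and the $B_i$ are
atoms, and $d \in D \setminus \{\bot\}$. We fix an arbitrary
qualification domain $\D$ and an arbitrary program $\Prog$.

As in \cite[Appendix~A]{RR08}, \emph{m.g.u.} means a most general
unifier of Robinson's kind, that is, an idempotent one. We use the
unification theorem in the following form (see \cite{Rob65} and
\cite[Chapter~2]{Apt97}).
\begin{quote}
Unifiable atoms $A$ and $H$ have an m.g.u. Any m.g.u.\ $\tau$ of $A$ and
$H$ involves only their variables, and satisfies $\tau\theta = \theta$
whenever $A\theta = H\theta$.
\end{quote}

\subsection{Declarative Semantics}

Qualified Horn Logic derives annotated atoms $\at{A}{e}$, where
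$e \in D \setminus \{\bot\}$. It has one rule: for a clause
$H \qgets{d} B_1,\ldots,B_k$ of $\Prog$ and a substitution $\theta$,
\[
  \frac{\at{B_1\theta}{e_1} \quad \cdots \quad \at{B_k\theta}{e_k}}
       {\at{H\theta}{e}}
  \qquad \text{if } e \sqsubseteq d \circ \bigsqcap\{e_1,\ldots,e_k\}.
\]
We write $\Prog \vdash \at{A}{e}$ if $\at{A}{e}$ labels the root of a
finite \emph{proof tree} built with this rule. Replacing a clause by a
variant does not change the available inferences.

\section{Goal Solving by SLD($\D$) Resolution}\label{Solving}

\subsection{Goals and Solutions}

Atoms in goals are annotated with \emph{qualification variables}, drawn
from an infinite set disjoint from the term variables. A constraint
\emph{for} such a variable $W$ has one of two forms, with
$\alpha,\beta,d \in D \setminus \{\bot\}$:
\begin{itemize}
\item a \emph{threshold constraint} $\alpha \circ W \sqsupseteq \beta$,
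  where $\alpha \sqsupseteq \beta$;
\item a \emph{defining constraint}
  $W = d \circ \bigsqcap\{W_1,\ldots,W_k\}$, which makes $W$
  \emph{depend} on each $W_i$.
\end{itemize}
An \emph{assignment} $\rho$ maps qualification variables to
$D \setminus \{\bot\}$.

\begin{definition}[Goals]\label{defGoal}
A \emph{goal} $G = \overline{A} \sep \sigma \sep \Delta$ consists of a
finite sequence $\overline{A}$ of annotated atoms $\at{A}{W}$, a
substitution $\sigma$ and a finite set $\Delta$ of constraints, such
that:
\begin{itemize}
\item[(i)] $\sigma\sigma = \sigma$ and
  $\overline{A}\sigma = \overline{A}$;
\item[(ii)] $\Delta$ has exactly one constraint for each variable
  occurring in it, and its dependency relation is acyclic;
\item[(iii)] the variables annotating the atoms of $\overline{A}$ are
  pairwise distinct, and they are exactly those that have a threshold
  constraint in $\Delta$;
\item[(iv)] some assignment satisfies $\Delta$.
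\end{itemize}
\end{definition}

Distinctness in (iii) is tacit in \cite{RR08} and explicit in
\cite{CRR10}. Completeness would be false without it: in
$\at{p}{W},\at{q}{W}$, resolving one atom removes the threshold
constraint needed to resolve the other.

We call $\sigma \sep \Delta$ the \emph{store} of $G$. A pair
$(\theta,\rho)$ of a substitution and an assignment \emph{satisfies} the
store if $\sigma\theta = \theta$ and $\rho$ satisfies $\Delta$. The first
condition says that $\theta$ solves the equations $x = x\sigma$ for
$x \in \mathrm{dom}(\sigma)$. The \emph{variables of $G$} are those
occurring in these equations, in $\overline{A}$ or in $\Delta$. Thus
satisfaction depends only on the values of the pair at the variables of
$G$.

\begin{definition}[Solutions]\label{defSol}
A \emph{solution} of $G$ is a pair $(\theta,\rho)$ that satisfies its
store and has $\Prog \vdash \at{A\theta}{W\rho}$ for each atom
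$\at{A}{W}$ of $G$. It is \emph{subsumed} by $(\sigma',\mu)$ if there is
a substitution $\eta$ with $x\sigma'\eta = x\theta$ for all term
variables $x$ of $G$, and $W\mu \sqsupseteq W\rho$ for all qualification
variables $W$ of $G$.
\end{definition}

A goal without atoms is \emph{solved}. By (iii), its store
$\sigma \sep \Delta$ has only defining constraints. By (ii) and (iv),
they are satisfied by an assignment $\mu$ which is unique on the
variables of $\Delta$; its other values play no role. We call
$(\sigma,\mu)$ the \emph{answer} of the solved goal.

\subsection{SLD($\D$) Resolution}

\begin{definition}[Resolution step]\label{defStep}
Select the atom $\at{A}{W}$ in
\[
  G \;=\; \overline{L},\at{A}{W},\overline{R} \sep \sigma \sep
  \alpha \circ W \sqsupseteq \beta,\ \Delta.
\]
Take a variant $C = (H \qgets{d} B_1,\ldots,B_k)$ of a clause of $\Prog$
and distinct qualification variables $W_1,\ldots,W_k$. These and the
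variables of $C$ must be \emph{fresh}, that is, absent from $G$ and from
the computation leading to it. The step is \emph{enabled} if $A$ and $H$
have an m.g.u.\ $\tau$ and the \emph{pruning test}
$d \circ \alpha \sqsupseteq \beta$ holds. In that case $G \Vdash G'$,
where
\begin{align*}
  G' &= (\overline{L},\at{B_1}{W_1},\ldots,\at{B_k}{W_k},
         \overline{R})\tau \sep \sigma\tau \sep \Delta',\\
  \Delta' &= \{d \circ \alpha \circ W_i \sqsupseteq \beta
               \mid 1 \le i \le k\}
     \cup \{W = d \circ \textstyle\bigsqcap\{W_1,\ldots,W_k\}\}
     \cup \Delta.
\end{align*}
\end{definition}

If $G_0 \Vdash \cdots \Vdash G_n$ and $G_n$ is a solved goal, its answer
is a \emph{computed answer} for $G_0$. A \emph{selection strategy}
chooses the atom at each step, and may depend on the whole computation
so far. We first record that steps preserve the shape of goals.

\begin{proposition}\label{propShape}
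Let $G \Vdash G'$ be as in Definition \ref{defStep}, let $G$ satisfy
(i)--(iii), and put $\sigma' = \sigma\tau$. Then
$\sigma\sigma' = \sigma'$ and $A\sigma' = H\sigma'$, the atoms of $G'$
are $(\overline{L},\at{B_1}{W_1},\ldots,\at{B_k}{W_k},
\overline{R})\sigma'$, and $G'$ satisfies (i)--(iii).
\end{proposition}

\begin{proof}
The first three claims hold because $\sigma$ is idempotent and fixes the
atoms of $G$ and of $C$. As $\sigma'$ unifies $A$ and $H$, we have
$\sigma'\sigma' = \sigma(\tau\sigma') = \sigma\sigma' = \sigma'$, and (i)
follows. For (ii) and (iii), note that $W$ loses its atom and its
threshold constraint, and is defined in terms of fresh variables that
receive one atom and one threshold constraint each. \qed
\end{proof}

The following are Theorems 1 and 2 of \cite{RR08}. In both, $G_0$ is any
goal in the sense of Definition \ref{defGoal}, so it may already contain
a substitution and defining constraints. The proofs are in Appendix
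\ref{Proofs}.

\begin{theorem}[Soundness]\label{thmSound}
Every computed answer for a goal $G_0$ is a solution of $G_0$.
\end{theorem}

\begin{theorem}[Strong Completeness]\label{thmComplete}
For every solution $(\theta,\rho)$ of a goal $G_0$ and every selection
strategy, some answer computed for $G_0$ under that strategy subsumes
$(\theta,\rho)$.
\end{theorem}

\begin{example}\label{exmp}
Over $\mathcal{U}$, consider the program
\[
  p(X',Y') \qgets{0.9} q(X'),r(X',Y'), \qquad
  q(a) \qgets{0.8}, \qquad r(Z,f(V)) \qgets{1}
\]
and the goal $\at{p(X,Y)}{W} \sep \epsilon \sep 1 \times W \ge 0.4$,
where $\epsilon$ is the identity. The solution $X \mapsto a$,
$Y \mapsto f(a)$, $W \mapsto 0.45$ has a proof tree with leaves
$\at{q(a)}{0.5}$ and $\at{r(a,f(a))}{0.5}$. Its three nodes give the
equations
\begin{align*}
  p(X,Y) &= p(X',Y'),   & W   &= 0.9 \times \min\{W_1,W_2\},\\
  q(X') &= q(a),        & W_1 &= 0.8,\\
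  r(X',Y') &= r(Z,f(V)),& W_2 &= 1.
\end{align*}
The tree supplies a unifier for the left column, and evaluating the
right column raises $W$ to $0.72$. Resolution imposes the first row and
then the other two in either order. Both orders compute $X \mapsto a$,
$Y \mapsto f(V)$, $W \mapsto 0.72$, which subsumes the given solution.
\qed
\end{example}

\section{Conclusions}\label{Conclusions}

Soundness and strong completeness of $SLD(\D)$ both follow from one
description of what a step does to the store (Lemma \ref{lemStep}). The
proof in \cite{RR08} has a separate lemma for each theorem, and each of
them pushes thresholds through a clause by distributivity. Identity
\eqref{eqDist} turns those two calculations and the pruning test into a
single equivalence.

The larger saving is in completeness. The completeness lemma of
\cite{RR08} produces at each step a new pair $(\theta_1,\rho_1)$ with
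six properties. An induction with four simultaneous claims then glues
these pairs together over increasing sets of variables. With a fixed
pair there is nothing to glue. Subsumption of the substitution is just
the statement $\sigma\theta = \theta$ that the pair satisfies the last
store. No lifting or switching lemma is needed in exchange.

Evaluating all qualifications at once also closes a gap in the stepwise
construction. Formula (8) in the proof of \cite[Lemma~2]{RR08} raises
the value of the selected variable but leaves unchanged the variables
that depend on it, so the new assignment can violate an earlier defining
constraint. On the proof tree of Example \ref{exmp} it ends with
$W \mapsto 0.45$, $W_1 \mapsto 0.8$, $W_2 \mapsto 1$, contrary to
$W = 0.9 \times \min\{W_1,W_2\}$. The theorem itself is unaffected, as
the proof below shows.

\appendix
\section{Appendix: Proofs of the Theorems}\label{Proofs}

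\subsection{The Step Lemma}

In the notation of Definition \ref{defStep}, the \emph{equations of the
step}, whether or not it is enabled, are $A = H$ and
$W = d \circ \bigsqcap\{W_1,\ldots,W_k\}$.

\begin{lemma}[Step]\label{lemStep}
Let $G$ satisfy (i)--(iii). A pair $(\theta,\rho)$ satisfies the store of
$G$ and the equations of the step if and only if the step is enabled and
$(\theta,\rho)$ satisfies the store of $G'$.
\end{lemma}

\begin{proof}
Each side splits into conditions on terms and conditions on
qualifications.

\emph{Terms.} If $\sigma\theta = \theta$ and $A\theta = H\theta$, then
$\tau$ exists and $\sigma\tau\theta = \sigma\theta = \theta$. Conversely,
suppose that $\tau$ exists and that $\sigma' = \sigma\tau$ has
$\sigma'\theta = \theta$. Applying $\theta$ to the identities
$\sigma\sigma' = \sigma'$ and $A\sigma' = H\sigma'$ of Proposition
\ref{propShape} gives $\sigma\theta = \theta$ and $A\theta = H\theta$.

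\emph{Qualifications.} Both sides require $\rho$ to satisfy $\Delta$ and
the equation for $W$. Given that equation, \eqref{eqDist} yields
\[
  \alpha \circ W\rho \;=\; (d \circ \alpha)
  \sqcap (d \circ \alpha \circ W_1\rho) \sqcap \cdots
  \sqcap (d \circ \alpha \circ W_k\rho).
\]
So $\alpha \circ W\rho \sqsupseteq \beta$ holds exactly when the pruning
test and the $k$ new threshold constraints hold. \qed
\end{proof}

\subsection{Proof of the Soundness Theorem}

The answer of a solved goal is a solution of that goal, by (i). It is
therefore enough to show, for each step $G \Vdash G'$ of the
computation, that a solution $(\theta,\rho)$ of $G'$ is a solution of
$G$. By Lemma \ref{lemStep}, the pair satisfies the store of $G$ and the
equations of the step. By Proposition \ref{propShape} and
$\sigma'\theta = \theta$, the instances under $(\theta,\rho)$ of
$\overline{L}$, $\overline{R}$ and the $\at{B_i}{W_i}$ are derivable. By
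the equations of the step, one more inference with $C$ derives
$\at{A\theta}{W\rho}$. \qed

\subsection{Proof of the Completeness Theorem}

Let $(\theta,\rho)$ be a solution of
$G_0 = \overline{A} \sep \sigma_0 \sep \Delta_0$. Choose a proof tree of
$\at{A\theta}{W\rho}$ for each atom $\at{A}{W}$ of $G_0$, and let $F$ be
the resulting finite forest.

\paragraph{Naming the nodes.}
Name the root belonging to $\at{A}{W}$ by the variable $W$, and put
$A_W = A$. Name the other nodes by distinct new qualification variables.
For each node $W$, with children $W_1,\ldots,W_k$, choose a variant
\[
  C_W \;=\; (H_W \qgets{d_W} A_{W_1},\ldots,A_{W_k})
\]
of the clause used there; this defines the atoms $A_{W_i}$. Choose the
variants so that they share no variables with each other or with $G_0$.
We can then redefine $\theta$ on their variables so that each
$C_W\theta$ is the clause instance used at $W$, and redefine $\rho$ on
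each new name to be the value labelling that node. The pair is unchanged
on the variables of $G_0$, so it still satisfies the store of $G_0$ and
it suffices to subsume the new pair. Node $W$ now has the label
$\at{A_W\theta}{W\rho}$, and the inference at $W$ says that
\begin{equation}\label{eqNode}
  A_W\theta = H_W\theta, \qquad
  W\rho \sqsubseteq d_W \circ \bigsqcap\{W_1\rho,\ldots,W_k\rho\}.
\end{equation}

\paragraph{Evaluating the qualifications.}
Take the defining constraints of $\Delta_0$ together with the equations
$W = d_W \circ \bigsqcap\{W_1,\ldots,W_k\}$ for $W \in F$. By (ii) and
(iii), this system is acyclic and has exactly one equation for each of
its variables. Let $\mu$ be its solution in $D$, obtained by evaluating
in dependency order, with $\mu = \rho$ on all other variables. The
right-hand sides are monotonic, and $\rho$ satisfies every equation with
$\sqsubseteq$ in place of $=$. Induction in the same order therefore
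gives $\mu \sqsupseteq \rho$. In particular $\mu$ avoids $\bot$ and
satisfies the threshold constraints of $\Delta_0$. Hence $(\theta,\mu)$
satisfies the store of $G_0$. This pair stays fixed from now on.

\paragraph{Running the strategy.}
Whenever the strategy selects the atom annotated with $W$, resolve it
with $C_W$, using the children of $W$ as the new qualification
variables, and delete the node $W$ from $F$. Each node is used only once
and m.g.u.'s introduce no variables, so these choices are fresh. We
claim that the following holds throughout.
\begin{quote}
The current triple is a goal whose store $\sigma \sep \Delta$ is
satisfied by $(\theta,\mu)$. Its atoms are the $\at{A_W\sigma}{W}$, for
$W$ a root of what remains of $F$.
\end{quote}
This is true of $G_0$. Suppose that it is true when $W$ is selected.
Then $A_W\sigma\theta = A_W\theta = H_W\theta$ by \eqref{eqNode}, and
$\mu$ satisfies the equation for $W$ by construction. By Lemma
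\ref{lemStep}, the step is enabled and $(\theta,\mu)$ satisfies the new
store, which also gives (iv). Proposition \ref{propShape} gives the rest
of the claim.

After one step per node, $F$ is empty and the goal is solved. Since
$(\theta,\mu)$ satisfies its store $\sigma \sep \Delta$, the computed
answer is $(\sigma,\mu)$ and $\sigma\theta = \theta$. Together with
$\mu \sqsupseteq \rho$, this says that $(\sigma,\mu)$ subsumes
$(\theta,\rho)$, with $\eta = \theta$. \qed

\end{document}
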